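\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{charter}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\winning}{\mathcal{W}}
\newcommand{\winningeu}{\mathcal{W}_{\text{EU}}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof that the EU council's 2014 voting rules have dimension at least eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Kober and Weltge (2021) showed that, for the population data of 2014, at least $8$ weighted games are needed to write the voting system of the EU council as their intersection.
Ley, Merkert, and Strautz (2026) found that $8$ games suffice.
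The known proof of the lower bound analyzes the colorings of a hypergraph on $15$ coalitions.

We give a shorter proof, in which the hypergraph is replaced by an ordinary graph on $10$ coalitions: a $5$-clique joined to a $5$-cycle.
\end{abstract}

\section{Introduction}

A \emph{simple game} on a finite set $M$ of voters is a family $\winning$ of subsets of $M$ that is closed under taking supersets.
Its members are the \emph{winning} coalitions, and all other subsets of $M$ are \emph{losing}.
Writing $a(C) \coloneqq \sum_{m \in C} a_m$, we call the game \emph{weighted} if
\[
	\winning = \{ C \subseteq M : a(C) \ge \beta \}
\]
for suitable $a \in \R^M_{\ge 0}$ and $\beta \in \R$.
The \emph{dimension} of $\winning$ is the least $k$ such that $\winning$ is an intersection of $k$ weighted games; see \citet{TaylorZwicker} for background.

Most voting systems in actual use have very small dimension.
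The rule that the Treaty of Lisbon introduced for the EU council is an exception.
For the $28$ member states and their populations in 2014, \citet{KurzNapel} placed its dimension between $7$ and $13368$ and asked for the exact value.
\citet{Chen} lowered the upper bound to $24$, and \citet{KoberWeltge} raised the lower bound to $8$.
Recently, \citet{Ley} computed a representation by $8$ weighted games, which together with~\cite{KoberWeltge} answers the question.

Both lower bounds use sets of losing coalitions that cannot all lose in a single weighted game containing $\winning$.
Kurz and Napel found $7$ coalitions that are pairwise in conflict in this sense.
Kober and Weltge passed from cliques to chromatic numbers, an idea that also appears in work on relaxation complexity~\cite{Averkov}.
They report finding no ordinary graph that gives the bound $8$, and use a hypergraph with $15$ nodes, $75$ pairs, and $5$ triples instead.
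To bound its chromatic number, they list its $21$ maximal independent sets and treat two cases, each with its own fractional weighting.

We prove the same bound for the same data with an ordinary graph, the join of a $5$-clique and a $5$-cycle.
This graph visibly needs $5+3$ colors, and its edges can be checked by hand.
The coloring framework and the two kinds of exchanges that certify the edges are taken from~\cite{KurzNapel,KoberWeltge}, and we prove what we need of them.
Our contribution is the configuration.
Both earlier proofs combine the coalition of the $15$ largest states with coalitions of $23$ or $24$ states, whereas we also use coalitions of $20$, $21$, and $22$ states.

\paragraph{Outline.}
Section~\ref{secStrategy} defines the conflict graph of a simple game.
Section~\ref{secConstruction} gives the ten nodes and verifies the edges, and Section~\ref{secLowerBound} concludes the proof.
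Section~\ref{secMinimal}, which is not needed for the lower bound, shows that no subgraph of the conflict graph with fewer nodes yields the bound $8$.

\section{Strategy}
\label{secStrategy}

The coalitions we need are large, so we describe them by their complements.

\begin{definition}
Let $\winning$ be a simple game.
A set $B \subseteq M$ is \emph{blocking} if $M \setminus B$ is losing.
An inequality $a(X) \le \gamma$ with $a \in \R^M_{\ge 0}$ and $\gamma \in \R$ is \emph{valid} if all non-blocking sets $X$ satisfy it.
The \emph{conflict graph} of $\winning$ has the blocking sets as its nodes, and two of them are adjacent if no valid inequality is violated by both.
\end{definition}

Up to taking complements, the edges are the incompatible pairs of~\cite{KurzNapel} and the non-separable pairs of~\cite{KoberWeltge}.

\begin{lemma}\label{lemColor}
The conflict graph of a simple game of dimension $k$ is $k$-colorable.
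\end{lemma}
\begin{proof}
Let the game be the intersection of the games $\{C : a^j(C) \ge \beta_j\}$, $j=1,\dots,k$.
Then $X$ is non-blocking if and only if $a^j(X) \le a^j(M) - \beta_j$ for all $j$.
So these $k$ inequalities are valid, and we can color each blocking set by an inequality that it violates.
Adjacent sets receive different colors.
\end{proof}

Edges will come from the standard notion of a trade~\cite{TaylorZwicker}.
We say that $B,B'$ can be \emph{traded} for $X,Y$ if $X \cap Y = B \cap B'$ and $X \cup Y = B \cup B'$.
In this case, $a(X)+a(Y) = a(B)+a(B')$ for every $a \in \R^M$.

\begin{lemma}\label{lemTrade}
Two blocking sets that can be traded for two non-blocking sets are adjacent.
\end{lemma}
\begin{proof}
Let $B,B'$ be traded for the non-blocking sets $X,Y$.
Every valid inequality, given by $a$ and $\gamma$, satisfies $a(B)+a(B') = a(X)+a(Y) \le 2\gamma$, and so it holds for $B$ or for $B'$.
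\end{proof}

\section{Our Construction}
\label{secConstruction}

Let $M \coloneqq \{1,\dots,28\}$, let $p_m$ be the population of state $m$ in Table~\ref{tabPopulation}, and let $P \coloneqq p(M) = 507\,416\,607$.
A coalition wins in the council's game $\winningeu$ if it has at least $55\%$ of the states (that is, at least $16$) and at least $65\%$ of the population, or if it has at least $25$ states.
Define
\[
	T \coloneqq 0.35\,P = 177\,595\,812.45
	\qquad \text{and} \qquad
	e(X) \coloneqq (p(X) - T)/10^6 .
\]
We call $e(X)$ the \emph{excess} of $X$.
In terms of complements, the rule reads
\begin{equation}\label{eqRule}
	X \text{ is non-blocking}
	\quad \iff \quad
	|X| \le 3 \quad \text{or} \quad \bigl( |X| \le 12 \text{ and } e(X) \le 0 \bigr).
\end{equation}

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{rlr@{\qquad}rlr}
\hline
$m$ & State & $p_m$ & $m$ & State & $p_m$ \\
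\hline
 1 & Germany        & 80 780 000 & 15 & Austria    & 8 507 786 \\
 2 & France         & 65 856 609 & 16 & Bulgaria   & 7 245 677 \\
 3 & United Kingdom & 64 308 261 & 17 & Denmark    & 5 627 235 \\
 4 & Italy          & 60 782 668 & 18 & Finland    & 5 451 270 \\
 5 & Spain          & 46 507 760 & 19 & Slovakia   & 5 415 949 \\
 6 & Poland         & 38 495 659 & 20 & Ireland    & 4 604 029 \\
 7 & Romania        & 19 942 642 & 21 & Croatia    & 4 246 700 \\
 8 & Netherlands    & 16 829 289 & 22 & Lithuania  & 2 943 472 \\
 9 & Belgium        & 11 203 992 & 23 & Slovenia   & 2 061 085 \\
10 & Greece         & 10 992 589 & 24 & Latvia     & 2 001 468 \\
11 & Czech Republic & 10 512 419 & 25 & Estonia    & 1 315 819 \\
12 & Portugal       & 10 427 301 & 26 & Cyprus     &   858 000 \\
13 & Hungary        &  9 879 000 & 27 & Luxembourg &   549 680 \\
14 & Sweden         &  9 644 864 & 28 & Malta      &   425 384 \\
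\hline
\end{tabular}
\caption{Populations on 1 January 2014, as used in~\cite{KurzNapel,KoberWeltge}.}
\label{tabPopulation}
\end{table}

Each of our first nine sets consists of a \emph{core} in $\{1,\dots,6\}$ and a \emph{tail} of consecutive smaller states.
Their excesses are rounded up in the last column.
\[
\begin{array}{c|ll|r|r}
	& \text{core} & \text{tail} & \text{population} & \text{excess at most} \\
	\hline
	B_1 & 1,3,5 & 26          & 192\,454\,021 & 14.9 \\
	B_2 & 1,4,6 & 27          & 180\,608\,007 & 3.1 \\
	B_3 & 1,3   & 7,8         & 181\,860\,192 & 4.3 \\
	B_4 & 1,5,6 & 21,\dots,25 & 178\,351\,963 & 0.8 \\
	B_5 & 1,4   & 7,8         & 178\,334\,599 & 0.8 \\
	\hline
	B_6 & 3,4   & 9,\dots,13  & 178\,106\,230 & 0.6 \\
	B_7 & 1,2   & 14,\dots,17 & 177\,662\,171 & 0.1 \\
	B_8 & 2,3,6 & 18,19       & 179\,527\,748 & 2.0 \\
	B_9 & 2,4,5 & 20          & 177\,751\,066 & 0.2
\end{array}
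\]
These sets have at least four members and population above $T$, so they are blocking.
The tenth set is $B_{10} \coloneqq \{16,\dots,28\}$, which is blocking because it has $13$ members.

\begin{lemma}\label{lemEdges}
In the conflict graph of $\winningeu$, the sets $B_1,\dots,B_5$ form a cycle in this order, and each of $B_6,\dots,B_{10}$ is adjacent to all nine other sets.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemTrade}, it is enough to trade each of these pairs for two non-blocking sets.

\emph{Pairs without $B_{10}$.}
For such a pair $B_i,B_j$, let $X$ be the triple in the following table, where $134$ stands for $\{1,3,4\}$, and so on.
The cores are repeated in the margins.
\[
\begin{array}{cl|ccccc|ccc}
	    &       & B_1   & B_2   & B_3  & B_4   & B_5  & B_6  & B_7  & B_8 \\
	    &       & (135) & (146) & (13) & (156) & (14) & (34) & (12) & (236) \\
	\hline
	B_2 & (146) & 134 &     &     &     &     &     &     & \\
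	B_3 & (13)  &     & 134 &     &     &     &     &     & \\
	B_4 & (156) &     &     & 135 &     &     &     &     & \\
	B_5 & (14)  & 134 &     &     & 145 &     &     &     & \\
	\hline
	B_6 & (34)  & 134 & 134 & 134 & 134 & 134 &     &     & \\
	B_7 & (12)  & 123 & 124 & 123 & 125 & 124 & 123 &     & \\
	B_8 & (236) & 123 & 126 & 123 & 126 & 123 & 234 & 123 & \\
	B_9 & (245) & 125 & 124 & 123 & 125 & 124 & 234 & 124 & 234
\end{array}
\]
Each entry contains the intersection of the two cores and lies in their union.
The tails are pairwise disjoint except for those of $B_3$ and $B_5$, a pair that we do not use.
Hence $B_i \cap B_j \subseteq X \subseteq B_i \cup B_j$, and we can trade $B_i,B_j$ for $X$ and
\[
	Y \coloneqq (B_i \cap B_j) \cup \bigl( (B_i \cup B_j) \setminus X \bigr).
\]
Being a triple, $X$ is non-blocking.
Moreover, $|Y| = |B_i|+|B_j|-3 \le 8+7-3 = 12$ and $e(Y) = e(B_i)+e(B_j)-e(X)$.
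By~\eqref{eqRule}, it remains to see that $e(B_i)+e(B_j) \le e(X)$.
The triples that occur have the following excesses, rounded down.
\[
\begin{array}{c|cccccccc}
	X & 123 & 124 & 134 & 125 & 135 & 234 & 145 & 126 \\
	\hline
	\text{excess at least} & 33.3 & 29.8 & 28.2 & 15.5 & 14.0 & 13.3 & 10.4 & 7.5
\end{array}
\]
For a pair without $B_1$, we have $e(B_i)+e(B_j) \le 4.3+3.1 < 7.5$, so any of these triples will do.
For the pair $B_1,B_9$, we have $X = 125$ and $14.9+0.2 < 15.5$.
The other pairs with $B_1$ use $123$ or $134$, and $14.9+4.3 < 28.2$.

\emph{Pairs $B_i,B_{10}$.}
Let $m \in \{1,2,3\}$ be the most populous state of $B_i$.
Since $|B_i| \le 8$, there are two states $u,v \in B_{10} \setminus B_i$.
We trade $B_i,B_{10}$ for
\[
	X \coloneqq (B_i \setminus \{m\}) \cup \{u,v\}
	\qquad \text{and} \qquad
	Y \coloneqq (B_{10} \setminus \{u,v\}) \cup \{m\},
\]
both of which have at most $12$ members.
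Every state of $B_{10}$ has fewer than $7.3$ million inhabitants.
Thus $e(X) < 14.9 - 64.3 + 2 \cdot 7.3 < 0$ and $e(Y) < 80.8 + 11 \cdot 7.3 - 177.5 < 0$, and both sets are non-blocking.
\end{proof}

\section{Proof that no 7-coloring can exist}
\label{secLowerBound}

\begin{thm}[Kober and Weltge~\cite{KoberWeltge}]\label{thmMain}
For the population data of 2014, the dimension of $\winningeu$ is at least $8$.
\end{thm}
\begin{proof}
Consider any proper coloring of the conflict graph.
By Lemma~\ref{lemEdges}, the sets $B_6,\dots,B_{10}$ receive five different colors, none of which appears on $B_1,\dots,B_5$.
The latter sets form an odd cycle and need three further colors.
The claim follows from Lemma~\ref{lemColor}.
\end{proof}

\section{Proof that no smaller graph can exist}
\label{secMinimal}

The proof of Theorem~\ref{thmMain} is complete.
One might hope to shorten it further by using an $8$-clique, in the manner of~\cite{KurzNapel}.
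We close by ruling this out.

\begin{prop}
For the population data of 2014, the conflict graph of $\winningeu$ has no $8$-clique, and all its subgraphs with at most $9$ nodes are $7$-colorable.
\end{prop}
\begin{proof}
Suppose that there is an $8$-clique.
As $|X| \le 12$ is valid, at most one of its sets has more than $12$ members.
So we can fix seven of its sets that have at least four members and population above $T$.
Let $B,B'$ be any two of them, and put $I \coloneqq B \cap B'$ and $U \coloneqq B \cup B'$.
Note that $p_1+p_2 < T$.

First, $|I| \le 1$.
Otherwise, take distinct $i,j \in I$, let $d \coloneqq T-p_i-p_j > 0$, and set $a_i = a_j = P$ and $a_m = \min\{p_m,d\}$ for all other $m$.
The inequality $a(X) \le 2P+d$ is trivial unless $i,j \in X$.
If $i,j \in X$ and $X$ is non-blocking, then $X \setminus \{i,j\}$ has at most one member or population at most $d$, so the inequality is valid.
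But $B$ and $B'$ both violate it, as each has at least two members besides $i,j$, of total population above $d$.

Second, some triple of population above $T$ contains $I$ and lies in $U$.
Otherwise, consider the inequality $p(X \cap U) + P\,|X \cap I| \le T + P\,|I|$, which $B$ and $B'$ both violate.
It is trivial unless $I \subseteq X$.
If $I \subseteq X$ and $X$ is non-blocking, then $X \cap U$ is non-blocking too, and could have population above $T$ only by being such a triple.
So the inequality would be valid.

Since $p_1+p_2+p_7 < T$ and $p_2+p_3+p_5 < T$, this triple lies in $\{1,\dots,6\}$, and it contains state $1$ unless it equals $\{2,3,4\}$.
In particular, each of the states $7,\dots,28$ is in at most one of the seven sets.

The sets containing state $1$ are otherwise disjoint, and $5(T-p_1) > P-p_1$, so there are at most four of them.
Hence $r \ge 3$ of the sets avoid state $1$.
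For any two of these, the triple is $\{2,3,4\}$.
So they share no state outside $\{2,3,4\}$, and each of the states $2,3,4$ is in at least $r-1$ of the $r$ sets.
As two sets share at most one state, we get $3\binom{r-1}{2} \le \binom{r}{2}$.
This forces $r=3$, with each of $2,3,4$ in exactly two of the three sets.
Summing the populations of all seven sets now gives
\[
	7T < 4p_1 + 3(p_2+p_3+p_4) + 2(p_5+p_6) + (p_7+\dots+p_{28}) = 1\,216\,655\,102,
\]
whereas $7T > 1\,243\,000\,000$.
So there is no $8$-clique.

Finally, take any $9$ nodes.
Since no $8$ of them form a clique, their non-adjacent pairs do not all pass through one node.
These pairs therefore include two disjoint ones or a triangle, and either case yields a $7$-coloring.
\end{proof}

\end{document}
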